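\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Invariant-Ball Criterion\\
for Sparse Primal--Dual Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saoud found the exact radius from which a ball centered at \((0,z)\),
with \(z\) strictly dual feasible, is invariant under the LASSO
primal--dual flow. He deduced deadlines after which selected coordinates
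of the flow and of its resolvent iteration are zero. We give a shorter
proof with the same hypotheses and constants. A factorization along rays
exhibits the critical radius. One comparison lemma, based on the
Cauchy--Schwarz inequality, then yields both invariance and the
deadlines, in continuous and discrete time at once. The argument extends
to dual residuals and group penalties. Together with LaSalle's argument,
the lemma also gives rank-free convergence and finite identification
without a composite Lyapunov function.
\end{abstract}

\noindent\textbf{AMS classification.} Primary 90C25; Secondary 34A60, 47H05.

\section{Introduction}\label{sec:introduction}

The LASSO \cite{Tibshirani} selects features by producing regression
coefficients that are exactly zero. A method that solves it should
therefore find these zeros after finitely much work, and it is useful to
know beforehand how much work suffices.

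Fix integers \(m,p\ge1\), a matrix \(B\in\R^{m\times p}\) with columns
\(B_i\), a vector \(b\in\R^m\), and \(\lambda,\gamma>0\). Put
\(g(x)=\lambda\norm x_1\). The objective
\(P(x)=g(x)+\norm{Bx-b}^2/(2\gamma)\) has the primal--dual flow
\begin{equation}\label{flow}
\dot x+\partial g(x)\ni-B^\top y,\qquad \dot y=Bx-b-\gamma y.
\end{equation}
Its fully implicit Euler scheme with step \(s>0\) is called the
resolvent iteration.

Liang, Fadili, and Peyr\'e establish finite identification for
primal--dual splitting under partial smoothness and nondegeneracy
\cite[Theorem~3.3]{Liang}. D\'iaz, Izquierdo Lehmann, Lu, and Yang give
nonasymptotic bounds for degenerate constrained problems \cite{Diaz}.
Liu, Lu, and Ge show that the primal--dual hybrid gradient method
identifies even the degenerate indices of a linear program \cite{LiuLuGe}.

For \eqref{flow}, the main result of Saoud \cite{Saoud} is a criterion
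that involves neither an optimizer nor the rank of \(B\). If
\(\norm{B^\top z}_\infty<\lambda\), the ball of radius \(R\) about
\((0,z)\) is invariant under the flow exactly when \(R\) is at least an
explicit number \(R_\sharp(z)\). It is then invariant under every
resolvent as well \cite[Theorem~5.1]{Saoud}. Starting in such a ball,
each coordinate with \(|B_i^\top z|+\norm{B_i}R<\lambda\) vanishes
permanently by an explicit deadline \cite[Theorem~5.3]{Saoud}.
Theorem~\ref{thm:main} below contains both statements in full.

The original proof, the only one we know, is elementary but uses four
separate dynamical arguments. Invariance comes from a positive-part
chain rule for the flow, and from an energy identity and a strict sign
condition for the resolvent. The deadlines come from the nonzero
intervals of a coordinate for the flow, and from an induction on the
soft-thresholding formula for the resolvent. The radius is obtained by
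analyzing the sign of a radial pairing three times: once for each of two
formulas, and once for strict positivity.

We replace the four dynamical arguments by Lemma~\ref{lem:comparison}.
The inequality \(\norm w\norm w'\le\ip w{w'}\) holds for backward
differences as well as for derivatives, so the two kinds of time need no
separate treatment. Moreover, staying in a ball and being absorbed at
zero are the same estimate, applied to \(w=(x,y-z)\) and to \(w=x_i\).
We replace the sign analysis by the single factorization
\eqref{eq:factor}. The two radius formulas become changes of variable,
and strict positivity is not needed.

Several ingredients are borrowed. The radial pairing, its sharp lower
bound, and the exit argument for small balls are Saoud's. The last-time
argument in Lemma~\ref{lem:comparison} is classical, and Saoud uses its
scalar continuous form in \cite[Theorem~3.3]{Saoud}. Finite extinction
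for monotone evolutions goes back to Br\'ezis \cite{BrezisICM}. Acary and
Brogliato show that implicit Euler steps retain finite-time
stabilization in sliding-mode systems \cite{Acary}. A common notation for
derivatives and differences is the idea of Hilger's calculus
\cite{Hilger}. Radii of trapping balls are computed from a similar
radial pairing for lossless quadratic systems in \cite{Liao}.

Saoud also proves rank-free convergence and finite identification under
strict dual margins \cite[Theorems~3.3 and~4.6]{Saoud}. For the flow, he
adds a cross term and a Bregman remainder to the squared distance.
Theorem~\ref{thm:convergence} obtains these conclusions from the distance
alone. The method there is LaSalle's, as used for smooth saddle flows in
\cite[Proposition~4.1]{Cherukuri} and for nonsmooth ones in \cite{Goebel}.
Convergence of the iteration is classical \cite{Rockafellar}. We claim
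no new principle in that part.

Section~\ref{sec:preliminaries} sets up the comparison lemma, and
Section~\ref{sec:balls} proves the main theorem. Convergence is treated
in Section~\ref{sec:convergence}, on which the main theorem does not
depend. Section~\ref{sec:conclusions} records the scope of the results.

\section{Problem setting and preliminaries}\label{sec:preliminaries}

This section writes the flow and the iteration as one inclusion and
proves the estimate used for both.

Norms without a subscript are Euclidean, and \((a)_+=\max\{a,0\}\).
The subgradients of \(g\) are described by
\begin{equation}\label{eq:subgradient}
\xi\in\partial g(x)\iff
|\xi_i|\le\lambda\ \text{ and }\ \xi_ix_i=\lambda|x_i|
\quad\text{for all }i.
\end{equation}
For \(Z=(x,y)\), let
\[
A(Z)=\{(\xi+B^\top y,\,-Bx+\gamma y+b):\xi\in\partial g(x)\}.
\]
As the sum of a convex subdifferential and a monotone affine map, \(A\)
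is maximal monotone \cite[Corollary~2.7]{Brezis}. We use this only for
well-posedness \cite[Proposition~2.2 and Theorem~3.1]{Brezis}. For
\(s>0\), the resolvent \(J_{sA}=(\mathrm{Id}+sA)^{-1}\) is everywhere
defined, single-valued, and nonexpansive. Each initial state gives a
unique Lipschitz function on \([0,\infty)\) satisfying \eqref{flow}
almost everywhere, and the maps \(Z(0)\mapsto Z(t)\) are nonexpansive.

\begin{definition}[Paths and trajectories]\label{def:path}
Let \(\T_0=[0,\infty)\) and \(\T_s=\{0,s,2s,\ldots\}\) for \(s>0\).
A \emph{path} is a map \(w:\T_s\to\R^n\), locally Lipschitz if \(s=0\).
For \(s=0\), the derivative \(w'\) and integrals have their usual
meaning. For \(s>0\), put
\[
w'(t)=\frac{w(t)-w(t-s)}s,\qquad
\int_{t_1}^t e=s\sum_{t_1<ks\le t}e(ks).
\]
Relations involving \(w'\) are understood at almost every time if
\(s=0\), and at every positive time in \(\T_s\) otherwise.
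A \emph{trajectory} is a path \(Z=(x,y)\) with \(-Z'\in A(Z)\).
\end{definition}

Trajectories are the solutions of \eqref{flow} when \(s=0\), and the
sequences \(Z(ks)=Z^k=J_{sA}^kZ^0\) when \(s>0\). In both cases, paths
satisfy \(w(t)-w(t_1)=\int_{t_1}^tw'\).

\begin{lemma}[Norm comparison]\label{lem:comparison}
Every path satisfies
\begin{equation}\label{eq:norm}
\norm w\,\norm w'\le\ip w{w'}.
\end{equation}
Let \(R,\eps\ge0\), and let \(e\ge0\) be locally integrable. If
\(\ip w{w'}\le(e-\eps)\norm w\) whenever \(\norm w>R\), then
\[
\norm{w(t)}\le\max\{R,\norm{w(0)}-\eps t\}+\int_0^te
\qquad(t\in\T_s).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\norm{w(t)}\bigl(\norm{w(t)}-\norm{w(t-h)}\bigr)
\le\ip{w(t)}{w(t)-w(t-h)}.
\]
Divide by \(h\), and take \(h=s\) or let \(h\downarrow0\). This gives
\eqref{eq:norm}.

For the second claim, we may assume \(\norm{w(t)}>R\). Let \(t_1\) be the
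last time before \(t\) with \(\norm{w(t_1)}\le R\), or \(t_1=0\) if there
is none. On \((t_1,t]\), \eqref{eq:norm} gives \(\norm w'\le e-\eps\), so
\[
\norm{w(t)}\le\norm{w(t_1)}-\eps(t-t_1)+\int_0^te.
\]
Either \(\norm{w(t_1)}\le R\) or \(t_1=0\), and the claim follows.
\end{proof}

We take \(e=0\) everywhere except in Corollary~\ref{cor:residual}.

\begin{corollary}[Absorption of a coordinate]\label{cor:absorption}
Let a path \((x,y)\) satisfy \(x'+\partial g(x)\ni-B^\top y\). If
\(|B_i^\top y|\le\lambda-\eps\) at all times, with \(\eps>0\), then
\(|x_i(t)|\le(|x_i(0)|-\eps t)_+\).
\end{corollary}

\begin{proof}
By \eqref{eq:subgradient},
\(x_ix_i'=-\lambda|x_i|-x_iB_i^\top y\le-\eps|x_i|\).
Apply Lemma~\ref{lem:comparison} with \(w=x_i\) and \(R=0\).
\end{proof}

\section{Invariant balls and identification deadlines}\label{sec:balls}

We attach a critical radius to each value \(\kappa\) of the ratio
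\(\norm x/\norm{y-z}\). The largest of these radii is the threshold for
invariance.

Fix \(z\in\R^m\) with \(\mu_z:=\lambda-\norm{B^\top z}_\infty>0\), and put
\(\tau_z=\norm{b+\gamma z}\). Let \(K(z,R)\) be the closed ball of radius
\(R\ge0\) about \(C_z=(0,z)\). Define
\begin{equation}\label{eq:radius}
\rho_z(\kappa)=\frac{\tau_z-\mu_z\kappa}{\gamma}\sqrt{1+\kappa^2},
\qquad R_\sharp(z)=\max_{\kappa\ge0}\rho_z(\kappa).
\end{equation}
The maximum is attained in \([0,\tau_z/\mu_z]\), since \(\rho_z\) is
nonnegative on this interval and negative beyond it.

\begin{theorem}[Exact radius and permanent zeros]\label{thm:main}
The following statements hold for every \(B\).
\begin{enumerate}
\item[\rm(i)] Let \(Z=(x,y)\), \(V\in A(Z)\), \(a=\norm x\), and
\(c=\norm{y-z}\). Then
\begin{equation}\label{eq:radial}
\ip{Z-C_z}V\ge\mu_za+\gamma c^2-\tau_zc.
\end{equation}
For each prescribed pair \(a,c\ge0\), some state gives equality.

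\item[\rm(ii)] The ball \(K(z,R)\) is forward invariant under
\eqref{flow} if and only if \(R\ge R_\sharp(z)\). In that case it is
invariant under \(J_{sA}\) for all \(s>0\). Moreover,
\begin{equation}\label{eq:formulas}
R_\sharp(z)=\max_{0\le c\le\tau_z/\gamma}
\left[c^2+\left(\frac{\tau_zc-\gamma c^2}{\mu_z}\right)^2\right]^{1/2}
=\sup_{0<u\le1}\frac{u\tau_z-\mu_z\sqrt{1-u^2}}{\gamma u^2}.
\end{equation}

\item[\rm(iii)] Given \(Z^0=(x^0,y^0)\), put
\(R=\max\{\norm{Z^0-C_z},R_\sharp(z)\}\). Let
\(I\subseteq\{1,\ldots,p\}\) be nonempty, assume
\[
\eps_i:=\lambda-|B_i^\top z|-\norm{B_i}R>0\qquad(i\in I),
\]
and set \(T=\max_{i\in I}|x_i^0|/\eps_i\). The flow passing through
\(Z^0\) at time \(t_0\) has \(x_I(t)=0\) for all \(t\ge t_0+T\). For
every \(s>0\), the resolvent iteration from \(Z^0\) has \(x_I^k=0\) for
all \(k\ge\lceil T/s\rceil\).
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the radial pairing.}
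By \eqref{eq:subgradient}, the left side of \eqref{eq:radial} is the
continuous function
\[
Q(Z)=\lambda\norm x_1+\ip{B^\top z}x
+\gamma\norm{y-z}^2+\ip{b+\gamma z}{y-z}.
\]
The first two terms sum to at least \(\mu_z\norm x_1\ge\mu_za\). Equality
holds if \(x\) is supported on one index \(j\) maximizing
\(|B_j^\top z|\), with \(x_jB_j^\top z\le0\). The minimum of the last
term over \(\norm{y-z}=c\) is \(-\tau_zc\). This proves (i).

\emph{Step 2: factorization.}
For \(c=0\), the right side of \eqref{eq:radial} is nonnegative. For
\(c>0\), we have \(r:=\norm{Z-C_z}=c\sqrt{1+(a/c)^2}\), and hence
\begin{equation}\label{eq:factor}
\mu_za+\gamma c^2-\tau_zc=\frac{\gamma c^2}r\bigl(r-\rho_z(a/c)\bigr).
\end{equation}
The formulas \eqref{eq:formulas} are \eqref{eq:radius} after the
substitutions \(\kappa=(\tau_z-\gamma c)/\mu_z\) and
\(\kappa=\sqrt{1-u^2}/u\), whose ranges are \([0,\tau_z/\mu_z]\) and
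\([0,\infty)\).

\emph{Step 3: invariance and deadlines.}
Let \(R\ge R_\sharp(z)\) and \(s\ge0\). By \eqref{eq:radial} and
\eqref{eq:factor}, a trajectory satisfies \(\ip{Z-C_z}{Z'}=-Q(Z)\le0\)
whenever \(r>R\). Lemma~\ref{lem:comparison}, with \(w=Z-C_z\) and
\(\eps=0\), shows that \(K(z,R)\) is invariant. On the ball in (iii),
\[
|B_i^\top y|\le|B_i^\top z|+\norm{B_i}R=\lambda-\eps_i.
\]
After translating \(t_0\) to zero, Corollary~\ref{cor:absorption} gives
\(x_I(t)=0\) for all \(t\in\T_s\) with \(t\ge T\). This is (iii).

\emph{Step 4: smaller balls.}
Let \(0<R<R_\sharp(z)\). Choose a state giving equality in (i), with
\(r=R\) and with \(a/c\) maximizing \(\rho_z\). Then \(Q<0\) near this
state, by \eqref{eq:factor} and continuity. Since
\(\frac d{dt}r^2=-2Q(Z)\) almost everywhere, the flow from this state
leaves the ball. If \(R=0<R_\sharp(z)\), then \(b+\gamma z\ne0\), so the
constant path \(C_z\) violates the dual equation in \eqref{flow}. This
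completes (ii).
\end{proof}

The term \(e\) in Lemma~\ref{lem:comparison} accounts for errors in the
dual equation.

\begin{corollary}[Dual residuals]\label{cor:residual}
Let a path starting from \(Z^0\) satisfy
\[
x'+\partial g(x)\ni-B^\top y,\qquad y'=Bx-b-\gamma y+f,\qquad
\int_0^\infty\norm f\le E_{\rm err}.
\]
The deadlines of Theorem~\ref{thm:main}{\rm(iii)} hold with \(\eps_i\)
replaced by \(\eps_i-\norm{B_i}E_{\rm err}\), provided these numbers are
positive for \(i\in I\).
\end{corollary}

\begin{proof}
Outside \(K(z,R)\), we have
\(\ip{Z-C_z}{Z'}=-Q(Z)+\ip{y-z}f\le\norm f\norm{Z-C_z}\).
Lemma~\ref{lem:comparison} with \(e=\norm f\) gives
\(\norm{Z-C_z}\le R+E_{\rm err}\). Corollary~\ref{cor:absorption} applies
as before.
\end{proof}

For \(s>0\), this is \cite[Corollary~5.4]{Saoud}, whose residuals are
\(\omega^k=sf(ks)\). The case \(s=0\) is its continuous analogue.

\begin{remark}[Group penalties]\label{rem:groups}
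Let \(g(x)=\lambda\sum_G\norm{x_G}\), where the blocks \(G\) partition the
coordinates, and assume \(\mu_z:=\lambda-\max_G\norm{B_G^\top z}>0\).
Subgradients now satisfy \(\ip{\xi_G}{x_G}=\lambda\norm{x_G}\). Step~1
remains valid, with equality for \(x\) supported on a maximizing block
and directed against \(B_G^\top z\). Corollary~\ref{cor:absorption} holds
with \(w=x_G\), and the other steps are unchanged. Thus
Theorem~\ref{thm:main} extends to the group LASSO. The margins are
\(\eps_G=\lambda-\norm{B_G^\top z}-\norm{B_G}R\), with the operator norm
of \(B_G\), and the block deadlines are \(\norm{x_G^0}/\eps_G\).
\end{remark}

\section{Distance estimates and convergence}\label{sec:convergence}

We return to the \(\ell^1\) penalty and move the center to an
equilibrium, that is, a zero of \(A\). The radial pairing is then
nonnegative everywhere.

The continuous coercive function \(P\) has a minimizer \(x_*\). With
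\(y_*=(Bx_*-b)/\gamma\), its optimality condition reads
\(\xi_*:=-B^\top y_*\in\partial g(x_*)\), so \(Z_*=(x_*,y_*)\) is an
equilibrium. For any equilibrium \(Z_*\), and any \(V\in A(Z)\) with
subgradient \(\xi\), \eqref{eq:subgradient} gives
\begin{equation}\label{eq:equilibrium}
\ip{Z-Z_*}V=\bigl[g(x)-\ip{\xi_*}x\bigr]
+\bigl[g(x_*)-\ip\xi{x_*}\bigr]+\gamma\norm{y-y_*}^2.
\end{equation}
All three terms are nonnegative, and the first vanishes exactly when
\(\xi_*\in\partial g(x)\). Taking \(V=0\) shows that all equilibria share
the dual component \(y_*\).

\begin{theorem}[Convergence and finite identification]
\label{thm:convergence}
For every \(B\) and every \(s\ge0\), each trajectory converges to an
equilibrium \((x_\infty,y_*)\). If \(|B_i^\top y_*|<\lambda\), then
\(x_i(t)=0\) for all sufficiently large \(t\in\T_s\).
\end{theorem}

\begin{proof}
\emph{Step 1: a limiting trajectory.}
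By \eqref{eq:equilibrium} and Lemma~\ref{lem:comparison}, applied from
each starting time with \(R=\eps=0\), the distance from \(Z(t)\) to any
equilibrium is nonincreasing. Choose \(t_n\to\infty\) in \(\T_s\) such
that \(Z(t_n)\) converges, and let \(\bar Z=(\bar x,\bar y)\) be the
trajectory starting at the limit. Nonexpansiveness gives
\(\bar Z(t)=\lim_nZ(t_n+t)\). Hence \(\norm{\bar Z-Z_*}\) is constant.

\emph{Step 2: convergence.}
Inequality \eqref{eq:norm} now gives \(\ip{\bar Z-Z_*}{-\bar Z'}\le0\).
By \eqref{eq:equilibrium}, and by continuity when \(s=0\), we obtain
\(\bar y(t)=y_*\) and \(\xi_*\in\partial g(\bar x(t))\) for all \(t>0\).
For \(t>s\), it follows that \(0=\bar y'(t)=B\bar x(t)-b-\gamma y_*\).
Thus \(\bar Z(t)\) is an equilibrium and a cluster point of \(Z\). The
distance from \(Z\) to this point is nonincreasing, so it tends to zero.

\emph{Step 3: identification.}
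Let \(\eta=\lambda-|B_i^\top y_*|>0\). From some time on,
\(|B_i^\top y|\le\lambda-\eta/2\). Apply Corollary~\ref{cor:absorption}
from that time.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Once the radial pairing is factored, the exact invariant radius and the
identification deadlines of \cite[Theorems~5.1 and~5.3]{Saoud} follow
from one norm comparison that is valid for all steps \(s\ge0\). The only
outside result used is well-posedness of the dynamics. The same
comparison covers dual residuals, group penalties, and rank-free
convergence. We have not reproved the center-selection results or the
gap-based bounds of \cite{Saoud}. In particular, our argument gives no
exponential rate, and it does not replace the composite Lyapunov function
for that purpose.

\end{document}
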